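# A Short Proof of the Unbiasedness and Variance Theorems for Two-Stage Randomized Experiments With Interference

Claude

*Autonomous unpublished manuscript*

Hudgens and Halloran (2008) showed that their estimators of direct, indirect, total, and overall causal effects are unbiased, and they found the exact bias of the accompanying variance estimators. In this article, all nine of their theorems are given one short, self-contained proof. The setting is theirs: interference occurs only within groups, both stages of randomization are uniform with fixed sample sizes, and groups are randomized independently at the second stage. Each sample variance must rest on at least two observations, and stratified interference is assumed for the variance estimators that use within-group sample variances. The proof subtracts the variance estimator from the square of the point estimator. The remainder consists of averages over units and over pairs of distinct units, whose expectations follow from symmetry. No variance formula, covariance between arms, or joint assignment probability has to be calculated.

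KEY WORDS: Group-randomized trials; Potential outcomes; Randomization inference; Stratified interference; Symmetric means.

## 1. INTRODUCTION

### 1.1 Background and Outline

When one person's treatment can change another's outcome, as with vaccination, an intervention has several kinds of effect. Building on Sobel (2006), Hudgens and Halloran (2008), hereafter HH, showed how to estimate these effects by randomizing first groups and then individuals within groups. Their Theorems 1–3 establish that the estimators are unbiased. Their Theorems 4–9 contain the main work: they give the exact bias of each variance estimator, which is zero or a positive multiple of a sum of squared deviations of causal effects.

The original proofs calculate the variance of an estimator, calculate the expectation of its variance estimator, and subtract. They draw on two-stage sampling theory and on the covariance between arms found by Neyman (Splawa-Neyman 1990). Extensions include Basse and Feller (2018) and Jiang, Imai, and Malani (2023), who derived a full covariance matrix from the split-plot theory of Zhao and Ding (2022). Shorter routes to some of the ingredients are known. Ding, Li, and Miratrix (2017) obtained Neyman's one-stage formula from a variance decomposition and a completeness argument, and Knottnerus (2011) gave elementary derivations for two-stage sampling.

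The closest work is that of Mukerjee, Dasgupta, and Rubin (2018). They wrote the variance as a second moment minus the squared estimand and added a quadratic form that cancels the unobservable products of potential outcomes. Mukerjee and Dasgupta (2022) treated unbalanced split-plot designs. Klosin and Roth (2026) proposed a variance estimator for general designs that can be rearranged as the squared estimate minus a weighted sum of cross products. The general constructions cover many more designs than ours. To recover the results of HH from them, however, one must work out the joint assignment probabilities and reduce the resulting quadratic forms to sample variances.

In this article, we start from the sample variances themselves. For an estimator $T$ and a variance estimator $V$,

$$\operatorname{bias}(V,T)\equiv E(V)-\operatorname{Var}(T)=\{E(T)\}^2-E(T^2-V). \tag{1}$$

For every variance estimator of HH, the statistic $T^2-V$ is a combination of plain averages over single units and over pairs of distinct units. Such averages have the same expectation in a random sample as in the whole population. Moreover, the expected product of estimates from two distinct groups is the product of their expectations, so the second stage of randomization needs no separate variance calculation.

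The tools are old. Viewing $T^2-V$ as an estimator of the squared estimand is a standard device in survey sampling. The use of symmetric means that are "inherited on the average," including its application to the variance of one sample mean, is Tukey's (1950, 1956). Our contribution is to show that these tools alone prove all nine theorems of HH. We claim a simpler proof, not new estimators or bias formulas.

The design is described in Section 2 and the estimands in Section 3. Section 4 states the theorems and the lemma behind them, and Section 5 gives two illustrations. The Appendix contains the complete proofs, which rely on no cited result. A numerical case shows the idea first.

### 1.2 Motivating Example

Table 2 of HH describes a hypothetical cholera vaccine trial in five groups. Among placebo recipients, the risks per 1,000 are 4.735, 5.886, and 7.007 in the three low-coverage groups and 1.435 and 4.690 in the two high-coverage groups. The estimated indirect effect is $T=2.813$, with estimated variance $V=3.079$, so $T^2-V=4.834$.

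The same number can be reached without squaring any observation. The average product of risks from two different low-coverage groups is 34.095. For two different high-coverage groups it is 6.732. Twice the average product for one group of each kind is 35.993, and

$$34.095-35.993+6.732=4.834.$$

Thus subtracting $V$ has the effect of removing every product of a group with itself. Each remaining product involves two different groups, and randomization makes all pairs of groups equally likely to be those two.

## 2. PRELIMINARIES

### 2.1 Potential Outcomes

Consider $N>1$ groups, with $n_i$ individuals in group $i$. The treatment program of group $i$ is $\mathbf Z_i=(Z_{i1},\ldots,Z_{in_i})\in\{0,1\}^{n_i}$. Under program $\mathbf z_i$, individual $j$ of that group has the fixed potential outcome $Y_{ij}(\mathbf z_i)$, and $Y_{ij}(\mathbf Z_i)$ is observed. Outcomes may therefore depend in any way on treatments in the same group, but not on treatments in other groups.

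For a list of numbers $x$ and a set of indices $A$, write $\bar x_A$ for the mean of $x$ over $A$. When $|A|\ge2$, write

$$s_A^2(x)=\frac{1}{|A|-1}\sum_{j\in A}(x_j-\bar x_A)^2.$$

The variance of a finite list always refers to this quantity.

### 2.2 Treatment Assignment Mechanisms

Each group is assigned one of two strategies, $\psi$ (indicated by $S_i=1$) or $\phi$ (indicated by $S_i=0$). Let $G_\psi$ and $G_\phi$ be the two resulting sets of groups. Given the first stage, each group independently draws its program from its own strategy. Throughout, the strategies are mixed in the sense of HH:

*Assumption 1.* The set $G_\psi$ is uniformly distributed over the subsets of $\{1,\ldots,N\}$ of a fixed size $C$, with $0<C<N$. Under $\psi$, the treated individuals of group $i$ form a uniformly distributed subset of fixed size $K_i$, with $0<K_i<n_i$. The same holds under $\phi$, with possibly different sizes.

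Let $A_{iz}=\{j:Z_{ij}=z\}$. Under $\psi$, this set has size $m_{iz}$, where $m_{i1}=K_i$ and $m_{i0}=n_i-K_i$. Definitions and results stated for $\psi$ apply equally to $\phi$.

*Remark.* Independence across groups at the second stage is implicit in HH, who use the two-stage cluster sampling formula in their (A.2). Their variance results require it. If $N=3$, $C=2$, the groups are identical, and both groups in $G_\psi$ always receive the same program, then the estimator $\widehat V_z$ of Section 4.2 has expectation one third of the true variance under stratified interference.

## 3. CAUSAL ESTIMANDS

### 3.1 Average Potential Outcomes

Let $E_\psi$ denote expectation when $\mathbf Z_i$ is drawn from $\psi$, and define

$$\overline Y_{ij}(z;\psi)=E_\psi\{Y_{ij}(\mathbf Z_i)\mid Z_{ij}=z\},\qquad \overline Y_{ij}(\psi)=E_\psi\{Y_{ij}(\mathbf Z_i)\}.$$

Averaging over $j$ gives $\overline Y_i(z;\psi)$ and $\overline Y_i(\psi)$. Averaging these over $i$, with equal weights, gives $\overline Y(z;\psi)$ and $\overline Y(\psi)$.

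### 3.2 Direct, Indirect, Total, and Overall Effects

With the strategies suppressed from the notation, the four group average effects are

$$\begin{aligned}
\overline{CE}_i^D&=\overline Y_i(0;\psi)-\overline Y_i(1;\psi), & \overline{CE}_i^I&=\overline Y_i(0;\phi)-\overline Y_i(0;\psi),\\
\overline{CE}_i^T&=\overline Y_i(0;\phi)-\overline Y_i(1;\psi), & \overline{CE}_i^O&=\overline Y_i(\phi)-\overline Y_i(\psi).
\end{aligned}$$

For $e\in\{D,I,T,O\}$, the population average effect $\overline{CE}^e$ is the mean of $\overline{CE}_i^e$ over the $N$ groups.

## 4. INFERENCE

### 4.1 Estimators

For $i\in G_\psi$, let $\widehat Y_i(z;\psi)$ be the mean observed outcome over $A_{iz}$, and let $\widehat Y_i(\psi)$ be the mean observed outcome over the whole group. Let $\widehat Y(z;\psi)$ and $\widehat Y(\psi)$ be the averages of these over $G_\psi$. The estimators $\widehat{CE}_i^D$ and $\widehat{CE}^e$ are obtained by replacing $\overline Y$ with $\widehat Y$ in the corresponding estimands.

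**Theorem 1** (HH, Theorems 1–3). Under Assumption 1, for $z=0,1$,

$$E\{\widehat Y_i(z;\psi)\mid S_i=1\}=\overline Y_i(z;\psi),\qquad E\{\widehat Y_i(\psi)\mid S_i=1\}=\overline Y_i(\psi),$$

$$E\{\widehat Y(z;\psi)\}=\overline Y(z;\psi),\qquad E\{\widehat Y(\psi)\}=\overline Y(\psi).$$

*Corollary.* Under Assumption 1, $\widehat{CE}_i^D$ is unbiased for $\overline{CE}_i^D$ given $S_i=1$, and $\widehat{CE}^e$ is unbiased for $\overline{CE}^e$ for each $e\in\{D,I,T,O\}$.

### 4.2 Variance Estimators

Let $\hat\sigma_{iz}^2$ be the sample variance of the observed outcomes over $A_{iz}$. Let $\hat\sigma_{gz}^2(\psi)$, $\hat\sigma_D^2(\psi)$, and $\hat\sigma_M^2(\psi)$ be the sample variances over $G_\psi$ of $\widehat Y_i(z;\psi)$, $\widehat{CE}_i^D$, and $\widehat Y_i(\psi)$, respectively. We write $\operatorname{bias}_i$ for the bias in (1) computed conditionally on $S_i=1$. The sample size conditions below say only that the estimators are defined.

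#### 4.2.1 Average Outcomes and Direct Effects

The estimators that involve $\hat\sigma_{iz}^2$ use a second assumption of HH.

*Assumption 2* (Stratified interference). Among programs that treat exactly $k$ members of group $i$, where $0<k<n_i$, the outcome $Y_{ij}(\mathbf z_i)$ depends only on $z_{ij}$.

For $k=K_i$, denote the two possible values by $Y_{ij}(0;\psi)$ and $Y_{ij}(1;\psi)$. Let $\sigma_{iD}^2$ be the variance of the $n_i$ individual direct effects $Y_{ij}(0;\psi)-Y_{ij}(1;\psi)$.

**Theorem 2** (HH, Theorem 4). Suppose Assumptions 1 and 2 hold. For $z\in\{0,1\}$, let

$$\hat v_{iz}=\Big(\frac1{m_{iz}}-\frac1{n_i}\Big)\hat\sigma_{iz}^2,\qquad 
\widehat V_z=\Big(\frac1C-\frac1N\Big)\hat\sigma_{gz}^2(\psi)+\frac1{CN}\sum_{i\in G_\psi}\hat v_{iz}.$$

If $m_{iz}\ge2$, then $\operatorname{bias}_i\{\hat v_{iz},\widehat Y_i(z;\psi)\}=0$. If $m_{iz}\ge2$ for all $i$ and $C\ge2$, then $\operatorname{bias}\{\widehat V_z,\widehat Y(z;\psi)\}=0$.

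**Theorem 3** (HH, Theorems 5 and 6). Suppose Assumptions 1 and 2 hold, and let

$$\hat v_{iD}=\frac{\hat\sigma_{i0}^2}{m_{i0}}+\frac{\hat\sigma_{i1}^2}{m_{i1}},\qquad
\widehat V_D=\Big(\frac1C-\frac1N\Big)\hat\sigma_D^2(\psi)+\frac1{CN}\sum_{i\in G_\psi}\hat v_{iD}.$$

If $m_{i0},m_{i1}\ge2$, then $\operatorname{bias}_i(\hat v_{iD},\widehat{CE}_i^D)=\sigma_{iD}^2/n_i$. If $m_{i0},m_{i1}\ge2$ for all $i$ and $C\ge2$, then

$$\operatorname{bias}(\widehat V_D,\widehat{CE}^D)=\frac1{N^2}\sum_{i=1}^N\frac{\sigma_{iD}^2}{n_i}.$$

*Corollary.* Under the conditions of Theorem 3, both biases are nonnegative. The first is zero if and only if the individual direct effects are constant in group $i$. The second is zero if and only if they are constant within every group.

#### 4.2.2 Indirect, Total, and Overall Effects

**Theorem 4** (HH, Theorems 7–9). Suppose Assumption 1 holds and $2\le C\le N-2$. Let

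$$\widehat V_I=\frac{\hat\sigma_{g0}^2(\phi)}{N-C}+\frac{\hat\sigma_{g0}^2(\psi)}{C},\qquad
\widehat V_T=\frac{\hat\sigma_{g0}^2(\phi)}{N-C}+\frac{\hat\sigma_{g1}^2(\psi)}{C},\qquad
\widehat V_O=\frac{\hat\sigma_M^2(\phi)}{N-C}+\frac{\hat\sigma_M^2(\psi)}{C}.$$

For $e\in\{I,T,O\}$, let $\sigma_e^2$ be the variance of $\overline{CE}_1^e,\ldots,\overline{CE}_N^e$. Then

$$\operatorname{bias}(\widehat V_e,\widehat{CE}^e)=\sigma_e^2/N.$$

*Corollary.* Under the conditions of Theorem 4, the bias is nonnegative. It is zero if and only if $\overline{CE}_i^e$ is the same in all groups.

*Remark.* HH stated these three results under Assumption 2 as well, which the proof here does not need. Conservative inference without stratified interference was studied by Tchetgen Tchetgen and VanderWeele (2012).

### 4.3 A Sampling Lemma

Both stages of the design are instances of the following situation, with the units being either individuals or groups.

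**Lemma.** Let $A$ be a uniformly distributed subset of $U=\{1,\ldots,n\}$ of fixed size $m$, with $0<m<n$, and let $B=U\setminus A$. Let $(X_j,X_j',W_j)$, $j\in U$, be random triples taking finitely many values. Suppose that $A$ and the $n$ triples are mutually independent, and put $\mu_j=E(X_j)$ and $\mu_j'=E(X_j')$.

(a) $E(\bar X_A)=\bar\mu_U$.

(b) If $2\le m\le n-2$, $T=\bar X_A-\bar X'_B$, and $V=s_A^2(X)/m+s_B^2(X')/(n-m)$, then
$$\operatorname{bias}(V,T)=s_U^2(\mu-\mu')/n.$$

(c) If $m\ge2$, $T=\bar X_A$, and $V=(1/m-1/n)s_A^2(X)+\bar W_A/n$, then
$$\operatorname{bias}(V,T)=\frac1{n^2}\sum_{j\in U}\{E(W_j)-\operatorname{Var}(X_j)\}.$$

*Remark.* With nonrandom $X_j$ and $X_j'$, part (b) is Neyman's result. When each $W_j$ is unbiased for $\operatorname{Var}(X_j)$, part (c) is the classical rule for multistage samples (Durbin 1953). Neither result is assumed in the proof.

## 5. EXAMPLES

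### 5.1 Housing Vouchers

For studies of housing mobility, Sobel (2006) used a benchmark $\phi$ under which no household receives a voucher. This strategy is not mixed. However, $\widehat Y_i(0;\phi)$ and $\widehat Y_i(\phi)$ are then constants equal to their estimands, and the lemma allows constants. Hence Theorem 4 and its proof remain valid for this benchmark, provided the first stage and $\psi$ satisfy Assumption 1 and $2\le C\le N-2$.

### 5.2 Vaccines

The trial of Section 1.2 also illustrates part (c). In the two high-coverage groups, the estimated direct effects per 1,000 are $X_1=.1595$ and $X_2=2.4320$. Their estimated variances are $W_1=.2159$ and $W_2=.6012$. With $N=5$, these give $T^2=1.6790$ and $V=.8564$, the latter agreeing with Table 3 of HH. The difference is

$$T^2-V=\frac45X_1X_2+\frac15\cdot\frac{(X_1^2-W_1)+(X_2^2-W_2)}2=.3103+.5123=.8226.$$

The weights have a simple meaning. Of the 25 products in the square of a mean over five groups, four fifths involve two different groups and one fifth involve a group with itself.

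## 6. DISCUSSION

In this article, the nine theorems of HH are reduced to two identities for a list of numbers and one appeal to symmetry. Earlier arguments carry the within-group variances, or the joint assignment probabilities, through the calculation until they cancel. In part (b) of the lemma these quantities never appear, because $T^2-V$ contains no product of a unit with itself. In part (c) the within-group variances appear only in the final bias.

The variances of the estimators are not needed for the proof, but they can be read off afterward. Taking expectations in (A.2) below gives

$$E\{s_A^2(X)\}=s_U^2(\mu)+\frac1n\sum_{j\in U}\operatorname{Var}(X_j).$$

This determines $E(V)$, and subtracting the bias gives $\operatorname{Var}(T)$.

The brevity of the argument depends on uniform randomization. With unequal assignment probabilities, the plain averages must be replaced by weighted ones, which leads to constructions such as those of Mukerjee et al. (2018) and Klosin and Roth (2026). The argument also concerns only the first two moments and does not address the coverage of confidence intervals.

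## APPENDIX: PROOFS OF THE LEMMA AND THEOREMS 1–4

### A.1 Proof of the Lemma

For sets $F,G\subseteq U$, let $P_{FG}(x,y)$ be the average of $x_jy_k$ over all $j\in F$ and $k\in G$ with $j\ne k$. Abbreviate $P_{FF}(x,x)$ to $P_F(x)$. If $|F|=r\ge2$, expanding the squares gives

$$(r-1)s_F^2(x)=\sum_{j\in F}x_j^2-r\bar x_F^2,\qquad r(r-1)P_F(x)=r^2\bar x_F^2-\sum_{j\in F}x_j^2.$$

Eliminating first $\sum x_j^2$ and then $\bar x_F^2$ yields

$$\bar x_F^2-s_F^2(x)/r=P_F(x), \tag{A.1}$$

$$s_F^2(x)=\frac1r\sum_{j\in F}x_j^2-P_F(x). \tag{A.2}$$

Now let $F,G\in\{A,B\}$. The distribution of $(A,B)$ is unchanged by relabeling the units. A randomly chosen term of an average over $F$ therefore has an index that is uniform on $U$. Likewise, a randomly chosen term of $P_{FG}$ has a pair of indices that is uniform over the ordered pairs of distinct units. The indices are independent of the triples, and distinct triples are independent. Hence

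$$E(\bar X_F)=\bar\mu_U,\qquad E\{P_{FG}(X,X')\}=P_{UU}(\mu,\mu'). \tag{A.3}$$

The same holds with any functions of the triples in place of $X$ and $X'$, including $X'=X$. In particular, (a) is proved.

For (b), the sets $A$ and $B$ are disjoint, so $\bar X_A\bar X_B'=P_{AB}(X,X')$. By (A.1),

$$T^2-V=P_A(X)-2P_{AB}(X,X')+P_B(X').$$

Apply (A.3), the symmetry and bilinearity of $P_{UU}$, and then (A.1) with $F=U$:

$$E(T^2-V)=P_U(\mu-\mu')=(\bar\mu_U-\bar\mu_U')^2-s_U^2(\mu-\mu')/n.$$

Because $E(T)=\bar\mu_U-\bar\mu_U'$, part (b) follows from (1).

For (c), (A.1) and then (A.2) give

$$T^2-V=P_A(X)+\frac{s_A^2(X)-\bar W_A}{n}=\frac{n-1}{n}P_A(X)+\frac1n\cdot\frac1m\sum_{j\in A}(X_j^2-W_j).$$

By (A.3),

$$E(T^2-V)=\frac1{n^2}\Big\{\sum_{j\ne k}\mu_j\mu_k+\sum_{j}E(X_j^2-W_j)\Big\}
=\bar\mu_U^2-\frac1{n^2}\sum_j\{E(W_j)-\operatorname{Var}(X_j)\}.$$

Because $E(T)=\bar\mu_U$, part (c) follows from (1). ∎

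### A.2 Proof of Theorem 1

Given $S_i=1$, the event $Z_{ij}=z$ has probability $m_{iz}/n_i$. Therefore

$$E\{\widehat Y_i(z;\psi)\mid S_i=1\}=\frac1{m_{iz}}\sum_jE_\psi\{Y_{ij}(\mathbf Z_i)I[Z_{ij}=z]\}=\frac1{n_i}\sum_j\overline Y_{ij}(z;\psi)=\overline Y_i(z;\psi).$$

The statement for $\widehat Y_i(\psi)$ holds by linearity of expectation.

To pass to the population, draw in advance one program from $\psi$ and one from $\phi$ for every group, all independently. Then draw $G_\psi$ independently, and give each group the program for its assigned strategy. This reproduces the distribution of the experiment. Every group-level statistic for either strategy is now defined for all $i$, and its distribution is the conditional one given that strategy. The statistics of the $N$ groups and the set $G_\psi$ are mutually independent, so the lemma applies with groups as units. Part (a), with $A=G_\psi$ and $X_i=\widehat Y_i(z;\psi)$ or $X_i=\widehat Y_i(\psi)$, completes the proof. ∎

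### A.3 Proof of Theorems 2–4

Each assertion is the lemma with the substitutions in one row of Table A.1, unused variables being set to zero.

*Table A.1. Substitutions in the lemma*

| Row | $V$ | Part | $A$ | $X$ | $X'$ or $W$ |
|---|---|---|---|---|---|
| 1 | $\hat v_{iz}$ | (c) | $A_{iz}$ | $Y_{ij}(z;\psi)$ | $W_j=0$ |
| 2 | $\hat v_{iD}$ | (b) | $A_{i0}$ | $Y_{ij}(0;\psi)$ | $X_j'=Y_{ij}(1;\psi)$ |
| 3 | $\widehat V_z$ | (c) | $G_\psi$ | $\widehat Y_i(z;\psi)$ | $W_i=\hat v_{iz}$ |
| 4 | $\widehat V_D$ | (c) | $G_\psi$ | $\widehat{CE}_i^D$ | $W_i=\hat v_{iD}$ |
| 5 | $\widehat V_I$ | (b) | $G_\phi$ | $\widehat Y_i(0;\phi)$ | $X_i'=\widehat Y_i(0;\psi)$ |
| 6 | $\widehat V_T$ | (b) | $G_\phi$ | $\widehat Y_i(0;\phi)$ | $X_i'=\widehat Y_i(1;\psi)$ |
| 7 | $\widehat V_O$ | (b) | $G_\phi$ | $\widehat Y_i(\phi)$ | $X_i'=\widehat Y_i(\psi)$ |

In rows 1 and 2, the units are the individuals of group $i$, and we condition on $S_i=1$. By Assumption 2, the observed outcomes over $A_{iz}$ are the constants $Y_{ij}(z;\psi)$. The lemma gives the biases $0$ and $\sigma_{iD}^2/n_i$.

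In the remaining rows, the units are the groups, with programs drawn in advance as in Section A.2. In rows 3 and 4, $E(W_i)-\operatorname{Var}(X_i)$ is the bias just found in rows 1 and 2, respectively. This proves Theorems 2 and 3. In rows 5–7, Theorem 1 gives $\mu_i-\mu_i'=\overline{CE}_i^e$, which proves Theorem 4.

The corollary to Theorem 1 follows by linearity. The other corollaries hold because the variance of a list is nonnegative and is zero exactly when the list is constant. ∎
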